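# Timing a sequence of tasks with piecewise linear costs: a short proof of Sourd's bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sourd studied the timing of $n$ sequenced tasks with general completion costs, idle time costs and time-dependent durations. His main result is that, for piecewise linear data, an optimal schedule can be found in $O(nWN)$ time. Here $W$ is the product of the numbers of segments of the idle time costs, and $N$ is the total number of segments of the other functions. We prove this bound with one exchange argument and a dynamic program over finitely many completion times, which needs only $O(nN)$ working space. The costs are assumed lower semicontinuous and, sufficiently far out, never decrease away from the origin. Start times depend continuously and monotonically on completion times. For general costs and nonnegative durations, we also prove directly that Sourd's recurrence is well defined and yields lower semicontinuous functions. His stronger assertions on the one-sided continuity and the size of these functions are false as written, and we give counterexamples.

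**Subject:** Single machine scheduling; timing problems; irregular costs; dynamic programming.

## 1 Introduction

In just-in-time production, a task can be expensive because it ends too soon as well as too late. Choosing the order of the tasks therefore does not settle the schedule, since the waiting time between them must still be decided. Vidal et al. [11] survey such timing problems.

For earliness and tardiness penalties, the classical method shifts blocks of adjacent tasks [1]. For nonconvex costs, the usual method computes the best cost of each initial subsequence as a function of its end time. Ibaraki et al. [4] do so for vehicle routes, and Kolmogorov et al. [5] for total variation on trees.

Sourd [9] applied the latter method to a model that also has nonconvex idle time costs and variable durations. His main result has two parts: the recurrence is well defined (his Theorem 2), and it solves piecewise linear instances in $O(nWN)$ time (his bound (4)). The bound rests on five lemmas and a corollary about sums, minima, compositions and convolutions of piecewise linear functions, followed by an induction left to the reader. All our references to [9] concern the 2002 preprint.

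The proof given here performs none of these operations on functions. We fix one segment of each idle time cost, which can be done in at most $W$ ways. Taking these segments half-open leaves a single distinguished value for each idle time. As a result, each task has at most $N$ candidate completion times, and the best combination of candidates is found in $O(nN)$ time. This covers every piecewise linear instance allowed in [9], including discontinuous or infinite costs and start functions with flat parts.

The ingredients have precedents. The closest is the work of Storath et al. [10] on $L^1$ total variation. They shift runs of equal values to reach a finite search space, then scan it by dynamic programming. He et al. [2] propagate breakpoints to build time-expanded networks for time-dependent shortest paths. Zach and Häne [13, Remark 2] handle one linear piece of a transition cost by a sliding minimum. What we add is the half-open enumeration and the count of candidates, which make these ideas give Sourd's bound in its full generality.

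Two corrections to [9] are unavoidable. First, the regularity asserted in its Theorem 2 fails, and we replace it by lower semicontinuity. Second, the bound holds for finding the optimal cost and an optimal schedule, but no algorithm that lists the segments of the value functions can meet it. We do not reprove two further results of [9], namely the filtering algorithm and a remark on bounded idle times.

Section 2 states the model. Section 3 proves both parts of the main result, independently of each other. Section 4 gives the counterexamples.

## 2 Problem description

### 2.1 Tasks and costs

A schedule for the sequence $T_1,\dots,T_n$ is a vector $C\in\mathbb R^n$ of completion times. Task $T_i$ starts at $S_i(C_i)$, where $S_i:\mathbb R\to\mathbb R$ is continuous and nondecreasing. The idle time after $T_i$ is $u_i=S_{i+1}(C_{i+1})-C_i$. We minimize

$$\Phi(C)=\sum_{i=1}^n f_i(C_i)+\sum_{i=1}^{n-1}w_i(u_i). \tag{1}$$

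The costs $f_i$ and $w_i$ take values in $\mathbb R\cup\{+\infty\}$. The precedence constraints are expressed by setting $w_i(u)=+\infty$ for $u<0$.

As in [9], there are constants $a$, $r$ and $c\ge0$ such that every $f_i$ is nonincreasing on $(-\infty,a]$ and nondecreasing on $[r,\infty)$, and every $w_i$ is nondecreasing on $[c,\infty)$.

### 2.2 Discontinuous costs

Sourd calls a function $g$ *continuous from the minimum* when:

- (i) at each point, it is continuous on at least one side;
- (ii) each bounded interval contains finitely many of its discontinuities;
- (iii) if it is discontinuous on one side of $t$, then $g(t')\ge g(t)$ for $t'$ near $t$ on that side.

We only assume that the costs are *lower semicontinuous*, that is, $g(t)\le\liminf_{t'\to t}g(t')$ for every $t$. This follows from (iii), and it is preserved by sums and by continuous substitutions. In particular, $\Phi$ is lower semicontinuous.

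A lower semicontinuous function has a minimum on each compact interval. The monotonicity assumptions of § 2.1 then show that every cost has a global minimum. Hence $\Phi$ is bounded below.

The assumptions of this section are in force throughout the paper.

## 3 Solution by dynamic programming

### 3.1 The recurrence for general costs

Let $\Sigma_k(t)$ be the infimum of the cost of $T_1,\dots,T_k$ subject to $C_k=t$. Then $\Sigma_1=f_1$, and fixing the last idle time gives Sourd's recurrence:

$$\Sigma_{k+1}(t)=f_{k+1}(t)+G_k(S_{k+1}(t)),\qquad G_k(s)=\inf_{u\ge0}\bigl(\Sigma_k(s-u)+w_k(u)\bigr). \tag{2}$$

Parts (a) and (b) below are the corrected form of [9, Theorem 2]. The compactness argument in (a) is standard; see [8, Chapter 1].

**Theorem 1.** *Assume that durations are nonnegative, that is, $S_i(t)\le t$ for all $i$ and $t$.*

*(a) The infima in (2) are attained, and every $\Sigma_k$ is lower semicontinuous.*

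*(b) If the costs satisfy (ii), so does every $\Sigma_k$.*

*(c) If each $S_i$ is unbounded above or constant near $+\infty$, then $\Sigma_n$ has a minimum.*

*Proof.* (a) Assume by induction that $\Sigma_k$ is lower semicontinuous and is nonincreasing on $(-\infty,a]$. Fix $s_0$ and put $M=\max(c,s_0-a)$. For $s<s_0$, both $\Sigma_k(s-u)$ and $w_k(u)$ are nondecreasing in $u$ on $[M,\infty)$. The infimum can thus be taken over $[0,M]$, where it is attained.

Let $s^{(m)}\to s<s_0$, and choose minimizers in $[0,M]$. Pass to a subsequence along which $G_k(s^{(m)})$ tends to its lower limit and the minimizers tend to some $u$. Then

$$G_k(s)\le\Sigma_k(s-u)+w_k(u)\le\lim G_k(s^{(m)}).$$

So $G_k$ is lower semicontinuous. It is nonincreasing on $(-\infty,a]$, as an infimum of such functions. Since $S_{k+1}$ maps this interval into itself, $\Sigma_{k+1}$ inherits both properties.

(b) Write $G_k(s)=\Sigma_k(x)+w_k(u)$ with $s=x+u$ and $u\in[0,M]$. If $\Sigma_k$ is continuous at $x$, or $w_k$ at $u$, varying only that argument shows that $\limsup_{s'\to s}G_k(s')\le G_k(s)$. Then $G_k$ is continuous at $s$. By induction, the discontinuities of $G_k$ in a bounded interval therefore lie among finitely many sums $x+u$. Finally, $G_k\circ S_{k+1}$ can be discontinuous only at an endpoint of an interval $S_{k+1}^{-1}(s)$, with $s$ a discontinuity of $G_k$.

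(c) Suppose that $\Sigma_k$ is nondecreasing on $[\rho,\infty)$, and let $\rho+c\le s'\le s=x+u$. We can reduce $x+u$ to $s'$ by decreasing $x$ only while it exceeds $\rho$, and $u$ only while it exceeds $c$. Neither cost increases, so $G_k$ is nondecreasing on $[\rho+c,\infty)$. By induction, $\Sigma_n$ is nondecreasing near $+\infty$. It is also lower semicontinuous and nonincreasing near $-\infty$, so it has a minimum. □

Starting from a minimizer of $\Sigma_n$ and following the minimizers in (2) backwards gives an optimal schedule. For an intree of precedences, (2) has one term $G\circ S$ for each direct predecessor. The proof is unchanged, since all the properties used are preserved by sums.

### 3.2 Candidate times for piecewise linear data

Suppose now that all $f_i$, $w_i$ and $S_i$ are piecewise linear. Each is given by a sorted list of segments covering $\mathbb R$, or $[0,\infty)$ for $w_i$. As in [9], segments of value $+\infty$ are included in the list, and $\|g\|$ is the number of segments of $g$. The finite endpoints of the segments are the *breakpoints*, and the values there are part of the input. Note that $0$ is a breakpoint of each $w_i$. Arithmetic operations and comparisons take unit time. Put

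$$W=\prod_{i=1}^{n-1}\|w_i\|,\qquad N=\sum_{i=1}^n\|f_i\|+\sum_{i=2}^n\|S_i\|.$$

Let $B_k$ consist of $0$, the breakpoints of $f_k$ and, if $k\ge2$, those of $S_k$. A function with $m$ segments covering $\mathbb R$ has at most $m-1$ breakpoints, so $\sum_k|B_k|\le N$.

**Definition 1.** *A* pattern *is a choice of one breakpoint $b_k$ of each $w_k$. Let $b_k^+$ be the next breakpoint, or $+\infty$ if there is none. A schedule* has *this pattern if $b_k\le u_k<b_k^+$ for all $k$.*

There are at most $W$ patterns, and each schedule of finite cost has exactly one. Given a pattern, set $\varphi_k(t)=S_{k+1}(t)-b_k$, so that

$$u_k=b_k\iff C_k=\varphi_k(C_{k+1}).$$

We obtain the *candidate sets* $X_k$ of the pattern by carrying the breakpoints forwards and then backwards through these maps:

$$\begin{aligned}
A_1&=B_1, & A_{k+1}&=B_{k+1}\cup\{t:\ \varphi_k^{-1}(x)=\{t\}\text{ for some }x\in A_k\},\\
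X_n&=A_n, & X_k&=A_k\cup\varphi_k(X_{k+1}).
\end{aligned} \tag{3}$$

**Lemma 2.** *For a given pattern, each $X_k$ has at most $N$ elements, and all these sets can be listed in increasing order in $O(nN)$ time.*

*Proof.* By (3), $|A_k|\le\sum_{i\le k}|B_i|$. Since $\varphi_k$ maps $A_{k+1}\setminus B_{k+1}$ into $A_k$,

$$|X_k\setminus A_k|\le|B_{k+1}|+|X_{k+1}\setminus A_{k+1}|\le\dots\le\sum_{i>k}|B_i|.$$

Thus $|X_k|\le N$. As $\varphi_k$ is nondecreasing, the images or unique preimages of a sorted list are found, in order, by scanning that list together with the segments of $S_{k+1}$. The unions are merges. Each step of (3) therefore takes $O(N)$ time. □

**Lemma 3.** *For every schedule of finite cost, there is a schedule $C$ of no greater cost such that $C_k\in X_k$ for all $k$, where the $X_k$ are the candidate sets of the pattern of $C$.*

*Proof.* Cut a schedule into *blocks* after each task $T_k$ for which $u_k$ is not a breakpoint of $w_k$. Call a block $T_i,\dots,T_j$ *anchored* if $C_j\in A_j$. Among the schedules that cost no more than the given one, choose $C$ with the fewest blocks and, subject to this, the fewest unanchored blocks.

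Inside a block we have $C_k=\varphi_k(C_{k+1})$. So if all blocks are anchored, (3) gives $C_k\in X_k$ for all $k$.

Suppose that a block $T_i,\dots,T_j$ is not anchored. Move it by setting

$$C_j(t)=t,\qquad C_k(t)=\varphi_k(C_{k+1}(t))\quad(i\le k<j),$$

and leave the other tasks in place. The schedule $C(t)$ depends continuously on $t$. Let $I$ be the component of $\mathbb R\setminus A_j$ containing $C_j$. We claim that, for $i\le k\le j$,

$$\text{on } I,\ \ C_k(t)\text{ is either constant, or affine, increasing and never in }A_k. \tag{4}$$

This holds for $k=j$. Assume it for $k+1$. If $C_{k+1}(t)$ is constant, so is $C_k(t)$. Otherwise $C_{k+1}(t)$ ranges over an open interval that avoids $B_{k+1}$, and $\varphi_k$ is affine there. If its slope is zero, $C_k(t)$ is constant. If its slope is positive, $C_k(t)$ is affine and increasing, and by monotonicity its only preimage under $\varphi_k$ is $C_{k+1}(t)$. This preimage is not in $A_{k+1}$, so $C_k(t)\notin A_k$. This proves (4).

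Since $B_k\subseteq A_k$, it follows that all $f_k(C_k(t))$, and all $S_k(C_k(t))$ with $k\ge2$, are affine on $I$. They are finite because they are finite at $t=C_j$. The only idle times that can vary are $u_{i-1}$ and $u_j$, when they exist. They are affine on $I$, and at $t=C_j$ neither is a breakpoint of its cost. Let $J\subseteq I$ be the largest open interval containing $C_j$ on which neither is a breakpoint.

On $J$, the function $\Phi(C(t))$ is affine and bounded below. Also $J\ne\mathbb R$, because $0\in A_j$. The infimum over $J$ is therefore the limit at a finite endpoint $t^*$ of $J$, and lower semicontinuity gives $\Phi(C(t^*))\le\Phi(C)$.

If $u_{i-1}$ or $u_j$ is a breakpoint at $t^*$, then $C(t^*)$ has fewer blocks than $C$. Otherwise it has the same blocks and the same pattern, hence the same sets $A_k$. In that case the maximality of $J$ forces $t^*\in A_j$, so there is one unanchored block fewer. Both cases contradict the choice of $C$. □

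### 3.3 Running time

**Theorem 4.** *If all $f_i$, $w_i$ and $S_i$ are piecewise linear, one can find an optimal schedule, or decide that no schedule has finite cost, in time*

$$O(nWN)=O\left(n\left(\prod_{i=1}^{n-1}\|w_i\|\right)\left(\sum_{i=1}^n\|f_i\|+\sum_{i=2}^n\|S_i\|\right)\right),$$

*using $O(nN)$ space in addition to the input.*

*Proof.* For each pattern in turn, we find a cheapest schedule in $X_1\times\dots\times X_n$ that has this pattern. By Lemma 3, the best of these is optimal whenever some schedule has finite cost. It remains to treat one pattern in $O(nN)$ time and space.

Build the sets $X_k$ by Lemma 2. Put $V_1=f_1$ on $X_1$. For $t\in X_{k+1}$ and $s=S_{k+1}(t)$, put

$$V_{k+1}(t)=f_{k+1}(t)+\min\{V_k(x)+w_k(s-x):\ x\in X_k,\ b_k\le s-x<b_k^+\}, \tag{5}$$

with $\min\emptyset=+\infty$. The required cost is $\min V_n$, and the stored minimizers give the schedule.

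We evaluate (5) for increasing $t$. The values $s$ and $f_{k+1}(t)$, and the term $x=s-b_k$, are obtained with pointers that only move forwards. If $w_k$ is infinite on $(b_k,b_k^+)$, no other term matters. Otherwise $w_k(u)=\lambda u+\mu$ on that interval, and the least of the other terms is

$$\lambda s+\mu+\min\{V_k(x)-\lambda x:\ x\in X_k,\ s-b_k^+<x<s-b_k\}.$$

This is a minimum of fixed keys $V_k(x)-\lambda x$ over a window whose two ends only move to the right. It is maintained by the usual double-ended queue (see [6]). When the right end passes a point, delete from the back of the queue all points whose keys are at least as large, and append the new point. Then delete from the front the points that have left the window. Keys increase along the queue, and a point deleted from the back is superseded by one that stays in the window at least as long. So the front holds the minimum.

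Each point is inserted and deleted at most once. One stage of (5) thus takes $O(N)$ time, and all stages take $O(nN)$. □

For linear idle time costs we have $W=1$, and the time is $O(nN)$, as in [9]. Any single value $\Sigma_k(t)$ can also be computed within the bound of Theorem 4: discard the tasks after $T_k$ and make $f_k$ infinite away from $t$.

## 4 Limits of the original statements

The proofs above do not use this section. Its examples satisfy the assumptions of [9] and explain the form of Theorems 1 and 4. Unless stated otherwise, $S_i(t)=t$.

### 4.1 Regularity of the value functions

Take $n=2$ and $w_1=0$ on $[0,\infty)$. If $f_1$ and $f_2$ are the indicator functions of $(-\infty,0)$ and $(0,\infty)$, then $\Sigma_2$ equals $0$ at the origin and $1$ elsewhere. It violates (i), so [9, Theorem 2] is false as written.

Property (iii) can fail too. Let $f_1(t)=|t-1|$, and let $f_2(t)=\sin^2(\pi/t)$ on $(0,1]$ and $0$ elsewhere. Then $\Sigma_2$ is not right-continuous at $0$, yet $\Sigma_2(1/m)=1-1/m<\Sigma_2(0)$ for every integer $m\ge1$.

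Some condition on $S_i$ is needed in Theorem 1(c). With $f_1(t)=|t|$, $f_2=0$ and $S_2(t)=-e^{-t}$, we get $\Sigma_2(t)=e^{-t}$, which has no minimum.

### 4.2 Size of the value functions

Wiernik and Sharir [12] constructed, for every $m$, a family of $m$ line segments in the plane whose lower envelope $E$ has $\Omega(m\alpha(m))$ linear pieces. Here $\alpha$ is the inverse Ackermann function, which is unbounded. The same factor is known to occur in Minkowski sums of monotone polygons [3], and the next example carries this phenomenon over to scheduling.

Scale the segments to lie over $[0,1]$. Let the graph of $f_1$ consist of the $j$th segment shifted right by $2j$, for $1\le j\le m$, with $f_1=+\infty$ elsewhere. For $0<\varepsilon<1$, let $w_1$ be $0$ on the intervals $[2j,2j+\varepsilon]$ with $0\le j<2m$, and $+\infty$ elsewhere. Let $f_2=0$. For each integer $q$ with $m\le q\le 2m$, recurrence (2) gives

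$$\Sigma_2(2q+y)=\min_{y-\varepsilon\le z\le y}E(z)\qquad(0\le y\le1).$$

For small $\varepsilon$, each piece of $E$ gives a distinct piece of the right-hand side, shortened and shifted by at most $\varepsilon$. Hence $\|\Sigma_2\|=\Omega(m^2\alpha(m))$, while $nWN=O(m^2)$. The segments of $\Sigma_2$ cannot be listed in $O(nWN)$ time.

Sourd also remarks that his dynamic program takes $O(nN)$ time when each $w_k$ is linear on an interval and infinite outside it. Theorem 4 does not give that bound, and the explicit functions $\Sigma_k$ do not meet it either. Let $f_1$ be $n$ times the distance to $Z=\{2n,4n,\dots,2n^2\}$, and let the other $f_k$ vanish. Let $w_k(u)=ku$ on $[0,1]$ and $+\infty$ elsewhere. If $z\in Z$ and $z\le C_k\le z+k-1$, it is optimal to take $C_1=z$ and to fill the idle times in order of their slopes. So $\Sigma_k$ has the slopes $1,\dots,k-1$ after each $z\in Z$. The functions $\Sigma_k$ then have $\Omega(n^3)$ segments in total, while $nN=O(n^2)$.

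## 5 Conclusion

Sourd's bound for the piecewise linear timing problem is the product of three counts: at most $W$ patterns, $n$ tasks, and at most $N$ candidate times per task. One exchange argument shows that these candidates suffice, and a sliding minimum handles each in constant amortized time. As in [9], and unlike in time-indexed methods [7], the length of the horizon plays no role. We have not settled whether an optimal schedule can be found in $O(nN)$ time when idle times are bounded and linearly priced.

## References

[1] M.R. Garey, R.E. Tarjan, and G.T. Wilfong, *One-processor scheduling with symmetric earliness and tardiness penalties*, Mathematics of Operations Research **13** (1988), 330–348.

[2] E. He, N. Boland, G. Nemhauser, and M. Savelsbergh, *Time-dependent shortest path problems with penalties and limits on waiting*, Optimization Online preprint, 2019, revised 2020.

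[3] A. Hernández Barrera, *Computing the Minkowski sum of monotone polygons*, IEICE Transactions on Information and Systems **E80-D** (1997), 218–222.

[4] T. Ibaraki, S. Imahori, M. Kubo, T. Masuda, T. Uno, and M. Yagiura, *Effective local search algorithms for routing and scheduling problems with general time-window constraints*, Transportation Science **39** (2005), 206–232.

[5] V. Kolmogorov, T. Pock, and M. Rolínek, *Total variation on a tree*, arXiv:1502.07770.

[6] D. Lemire, *Streaming maximum-minimum filter using no more than three comparisons per element*, Nordic Journal of Computing **13** (2006), 328–339.

[7] R.H. Möhring, A.S. Schulz, F. Stork, and M. Uetz, *On project scheduling with irregular starting time costs*, Operations Research Letters **28** (2001), 149–154.

[8] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis*, Springer, 1998.

[9] F. Sourd, *Scheduling a sequence of tasks with general completion costs*, Optimization Online preprint, 2002. Journal version: European Journal of Operational Research **165** (2005), 82–96.

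[10] M. Storath, A. Weinmann, and M. Unser, *Exact algorithms for $L^1$-TV regularization of real-valued or circle-valued signals*, arXiv:1504.00499.

[11] T. Vidal, T.G. Crainic, M. Gendreau, and C. Prins, *Timing problems and algorithms: Time decisions for sequences of activities*, Networks **65** (2015), 102–128.

[12] A. Wiernik and M. Sharir, *Planar realizations of nonlinear Davenport–Schinzel sequences by segments*, Discrete & Computational Geometry **3** (1988), 15–47.

[13] C. Zach and C. Häne, *Compact relaxations for MAP inference in pairwise MRFs with piecewise linear priors*, arXiv:1308.3101.
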